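# A Short Proof for the Divergence Derived from Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract** Amari, Karakida, Oizumi and Cuturi (2019) derived a divergence from entropy-regularized optimal transport. Their main theorem states that it is nonnegative, vanishes on the diagonal, is jointly convex, and tends to the Wasserstein distance as the regularization disappears. We prove all of this from the inequality $\log x\le x-1$, by writing the excess cost of a plan as a maximum of ordinary transportation costs. The proof uses no derivatives, no duality theorem and no formula for the optimal plan. It holds on the closed simplex for every admissible cost matrix. As complements, we determine when the convexity is strict and recover the limit of large regularization.

**Keywords** Optimal transportation · Entropic regularization · Divergence · Joint convexity · Wasserstein distance

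## 1 Introduction

Distributions on a finite set can be compared entry by entry, as the Kullback-Leibler (KL) divergence does, or by the cost of carrying one onto the other, as the Wasserstein distance does. Entropy-regularized transport (Cuturi, 2013) mixes the two. Its optimal value, the $C$-function, is fast to compute, but the cheapest target to reach from $p$ is a blurred copy of $p$. Amari et al. (2019) removed this defect by blurring the second argument and subtracting the minimum value. Their Theorem 3 establishes the basic properties of the resulting function $D_\lambda$ and makes their barycenter problems convex. (All references to that paper are to its manuscript version.)

Convexity is the delicate point, because $D_\lambda$ is a difference of two convex functions. The original proof, the only one we know in print, takes the form of the optimal plan, a Legendre duality and an inverse Hessian formula from Amari et al. (2018). It then evaluates a Schur complement by the Sherman-Morrison formula. This requires interior points and an invertible blurring operator.

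Two other proofs can be assembled from general theory, after rewriting the cost as a relative entropy in the manner of the Schrödinger problem (Léonard, 2014). One applies entropic Kantorovich duality (Mikami and Thieullen, 2006; Gentil et al., 2017). The other, which is the closest to ours, views $D_\lambda$ as a weak transport cost (Gozlan et al., 2017) and applies the joint convexity of the KL divergence (Cover and Thomas, 2006). Each imports a theorem for convexity and needs separate estimates for the limit.

We give a proof that imports nothing. A lemma with a one-line proof expresses the excess cost of a plan as its largest cost over a fixed family of cost matrices. This maximum is convex. It is nonnegative because the family contains the zero matrix, and an entrywise comparison shows that it is close to the unregularized cost.

The ingredients have known sources. The lemma is a form of the variational formula for conditional entropy used by Arimoto (1972) and Blahut (1972). Paty and Cuturi (2020) interpreted regularization as a maximization over ground costs, and Rigollet and Weed (2018) applied the Gibbs variational principle to the conditional distributions of a plan. Our adjustment of a marginal is the rounding step of Altschuler et al. (2017). What we add is their arrangement into a short proof of the whole theorem.

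## 2 $C$-Function and $D$-Function: Definitions

Let $n\ge2$, and let $S_{n-1}$ be the closed simplex of probability vectors in $\mathbb R^n$. The cost matrix $M$ satisfies $M_{ii}=0$ and $M_{ij}>0$ for $i\ne j$. Neither symmetry nor the triangle inequality is assumed. For $p,q\in S_{n-1}$, let $U(p,q)$ be the set of *plans*, that is, nonnegative matrices with row sums $p$ and column sums $q$. For $\lambda>0$, put

$$
\langle M,P\rangle=\sum_{ij}M_{ij}P_{ij},\qquad \mathcal L(P)=\langle M,P\rangle+\lambda\sum_{ij}P_{ij}\log P_{ij},
$$

$$
W(p,q)=\min_{P\in U(p,q)}\langle M,P\rangle,\qquad C_\lambda(p,q)=\min_{P\in U(p,q)}\mathcal L(P).
$$

Terms of weight zero are omitted from all sums, and $\log0=-\infty$. The minima exist by compactness.

A *channel* is an $n\times n$ matrix whose rows lie in $S_{n-1}$. The blurring channel $Q$ and the blurred vector $\tilde q$ are given by

$$
K_{ij}=e^{-M_{ij}/\lambda},\qquad K_{i\cdot}=\sum_jK_{ij},\qquad Q_{ij}=\frac{K_{ij}}{K_{i\cdot}},\qquad \tilde q=Q^Tq .
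$$

Thus $Q^T$ is the operator $\tilde K_\lambda$ of Amari et al. (2019). Note that $1\le K_{i\cdot}\le n$.

**Definition 1** (Amari et al., 2019)

$$
D_\lambda[p:q]=(1+\lambda)E(p,q),\qquad\text{where}\quad E(p,q)=C_\lambda(p,\tilde q)-C_\lambda(p,\tilde p).
$$

## 3 Divergence as a Worst-Case Transportation Cost

To each channel $R$ we attach a cost matrix $M^R$, and we charge a plan the largest of the resulting costs:

$$
M^R_{ij}=M_{ij}+\lambda\log(K_{i\cdot}R_{ij})=\lambda\log\frac{R_{ij}}{Q_{ij}},\qquad F(P)=\max_R\,\langle M^R,P\rangle. \tag{1}
$$

If $P$ has row sums $p$, we call $R$ a *channel of $P$* when $P_{ij}=p_iR_{ij}$ for all $i,j$. Every plan has one: normalize its nonzero rows and choose the other rows freely.

**Lemma 1** Let $P$ be a plan with row sums $p$. The maximum in (1) is attained exactly at the channels of $P$, and

$$
F(P)=\mathcal L(P)+\lambda\sum_ip_i\log\frac{K_{i\cdot}}{p_i}. \tag{2}
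$$

*Proof* Subtract the right side of (2) from $\langle M^R,P\rangle$. By $\log x\le x-1$, the difference is

$$
\lambda\sum_{P_{ij}>0}P_{ij}\log\frac{p_iR_{ij}}{P_{ij}}\ \le\ \lambda\sum_{P_{ij}>0}(p_iR_{ij}-P_{ij})\ \le\ 0,
$$

with equality throughout if and only if $p_iR_{ij}=P_{ij}$ for all $i,j$. ∎

The next statement is Theorem 3 of Amari et al. (2019), with uniformity added to the limit.

**Theorem 1**

1. $D_\lambda[p:q]\ge D_\lambda[p:p]=0$ for all $p,q\in S_{n-1}$.
2. $D_\lambda$ is jointly convex on $S_{n-1}\times S_{n-1}$.
3. $D_\lambda\to W$ uniformly as $\lambda\to0$.

*Proof* It suffices to prove the three claims for $E$, since $W$ is bounded.

*Nonnegativity.* Since $M^Q=0$, we have $F\ge0$. The plan $(p_iQ_{ij})\in U(p,\tilde p)$ has channel $Q$, so $F$ vanishes there, and the minimum of $F$ on $U(p,\tilde p)$ is $0$. By (2), $F-\mathcal L$ depends only on $p$, so we may replace $\mathcal L$ by $F$ in both terms of $E$. Hence

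$$
E(p,q)=\min_{P\in U(p,\tilde q)}F(P)\ \ge\ 0=E(p,p). \tag{3}
$$

*Convexity.* Let $P^k$ attain the minimum (3) for $(p^k,q^k)$, $k=0,1$. For $0<t<1$, put $(p,q,P)=(1-t)(p^0,q^0,P^0)+t(p^1,q^1,P^1)$. Blurring is linear, so $P\in U(p,\tilde q)$. If $R$ is a channel of $P$, then

$$
\begin{aligned}
E(p,q)\le F(P)&=(1-t)\langle M^R,P^0\rangle+t\langle M^R,P^1\rangle\\
&\le(1-t)E(p^0,q^0)+tE(p^1,q^1).
\end{aligned} \tag{4}
$$

*Limit.* Every channel satisfies $M^R_{ij}\le M_{ij}+\lambda\log n$, and the channel $R_{ij}=1/n$ satisfies $M^R_{ij}\ge M_{ij}-\lambda\log n$. So $|F(P)-\langle M,P\rangle|\le\lambda\log n$ for every plan, and (3) gives

$$
|E(p,q)-W(p,\tilde q)|\le\lambda\log n .
$$

A plan in either of $U(p,q)$ and $U(p,\tilde q)$ becomes a plan in the other when the surplus of its overfull columns is moved, within rows, to its underfull columns. The mass moved is $\frac12\|\tilde q-q\|_1$, and its cost per unit changes by at most $m=\max_{ij}M_{ij}$. Therefore

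$$
|E(p,q)-W(p,q)|\le\lambda\log n+\frac m2\,\|Q^Tq-q\|_1 .
$$

As $\lambda\to0$, the matrices $K$ and $Q$ tend to the identity, so the right side tends to $0$ uniformly. ∎

## 4 Behavior of $D_\lambda$: Strictness and Large $\lambda$

The proof of the main theorem is complete. This section records two further consequences of Lemma 1.

Appendix I of Amari et al. (2019) concludes that $D_\lambda$ is strictly convex in $(p,q)$. This goes beyond their theorem and cannot hold, because $D_\lambda$ vanishes on the whole diagonal. The discrepancy comes from the factor $1/(1+\lambda)$ in their equation (77). For $C_\lambda$ as defined above the factor is $1/\lambda$, which makes their Schur complement (80) zero. The following substitute is proved in Appendix I.

**Theorem 2** $D_\lambda[p:q]=0$ if and only if $\tilde p=\tilde q$. If $K$ is invertible, then $D_\lambda$ vanishes only on the diagonal, is strictly convex in $q$ for every $p$, and is strictly convex in $p$ for every $q$. If $K$ is singular, all three properties fail.

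The matrix $K$ is invertible for small $\lambda$, since it tends to the identity. It can be singular even when $M$ is a metric. Complete bipartite graphs give examples, as is familiar from the theory of magnitude (Leinster, 2013). Take two groups of three points, with distance $2$ within a group and $1$ between groups, and let $\lambda=1/\log2$. The uniform distributions $p$ and $q$ on the two groups both blur to the uniform distribution on six points. Thus $D_\lambda[p:q]=0$, while $W(p,q)=1$.

The lemma also gives Theorem 4 of Amari et al. (2019) without the Hessian of $C_\lambda$. The proof is in Appendix II.

**Theorem 3** Put $\bar m_i=\frac1n\sum_jM_{ij}$ and $w_j=\sum_i(M_{ij}-\bar m_i)(q_i-p_i)$. Then

$$
\lim_{\lambda\to\infty}D_\lambda[p:q]=\frac1{2n}\sum_jw_j^2 .
$$

## Conclusions

The divergence has the representation

$$
D_\lambda[p:q]=(1+\lambda)\min_{P\in U(p,\tilde q)}\ \max_R\ \langle M^R,P\rangle,
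$$

in which the family of costs $M^R$ depends on neither $p$ nor $q$. Nonnegativity, joint convexity and the Wasserstein limit follow from it without solving the minimization or exchanging it with the maximization. The left and right barycenter problems for $D_\lambda$ are therefore convex for every admissible cost, and each has at most one solution when $K$ is invertible.

## Appendix I: Proof of the criterion for strictness

Let $P$ have row sums $p$. Since $M^Q=0$, Lemma 1 shows that $F(P)=0$ if and only if $P_{ij}=p_iQ_{ij}$ for all $i,j$. This plan has column sums $\tilde p$. So by (3), $E(p,q)=0$ if and only if $\tilde p=\tilde q$.

Suppose that $K$, and hence $Q$, is singular. Take $v\neq0$ with $Q^Tv=0$. The rows of $Q$ sum to $1$, so $\sum_iv_i=0$. If $u$ is the uniform distribution, then $u+sv\in S_{n-1}$ for small $|s|$, and

$$
E(u,u+sv)=E(u+sv,u)=0 .
$$

Thus all three properties fail.

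Suppose now that $K$ is invertible. Then $\tilde p=\tilde q$ implies $p=q$. For strict convexity, assume that equality holds throughout (4). Then $P$ minimizes $\mathcal L$ on $U(p,\tilde q)$, and $R$ attains the maximum (1) for both $P^0$ and $P^1$. By Lemma 1, $R$ is a channel of both plans. Taking column sums gives

$$
R^T(p^1-p^0)=Q^T(q^1-q^0). \tag{5}
$$

If $p^0=p^1$, then (5) gives $q^0=q^1$. This proves strict convexity in $q$.

If $q^0=q^1$, let $I=\{i:p_i>0\}$, which contains the supports of $p^0$ and $p^1$. All entries of $\tilde q$ are positive, so the plan $(p_i\tilde q_j)$ is positive on the rows in $I$. The same is true of $P$. Otherwise, moving a fraction $s$ of the way from $P$ to $(p_i\tilde q_j)$ would change $\mathcal L$ by $cs\log s+O(s)$ with $c>0$, which is negative for small $s$.

Lagrange multipliers for the linear marginal constraints now give

$$
M_{ij}+\lambda\log P_{ij}=\alpha_i+\beta_j\qquad(i\in I,\ 1\le j\le n).
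$$

So the rows of $R$ indexed by $I$ are positive multiples of the corresponding rows of the invertible matrix $(K_{ij}e^{\beta_j/\lambda})$. They are linearly independent, and (5) gives $p^0=p^1$. This proves strict convexity in $p$. ∎

## Appendix II: Proof of the limit for large $\lambda$

Put $d=\tilde q-\tilde p$, so that $\sum_jd_j=0$. Expanding the exponentials gives

$$
Q_{ij}=\frac1n-\frac{M_{ij}-\bar m_i}{n\lambda}+O(\lambda^{-2}),\qquad d_j=-\frac{w_j}{n\lambda}+O(\lambda^{-2}).
$$

Let $r$ be $\tilde p$ or a row of $Q$. Then $r_j=1/n+O(\lambda^{-1})$, and Taylor's formula gives

$$
\sum_j(r_j+d_j)\log\frac{r_j+d_j}{r_j}=\sum_j\frac{d_j^2}{2r_j}+O(\lambda^{-3})=\frac{1}{2n\lambda^2}\sum_jw_j^2+O(\lambda^{-3}). \tag{6}
$$

For large $\lambda$, the matrix $(Q_{ij}+d_j)$ is a channel, and the plan $\big(p_i(Q_{ij}+d_j)\big)$ lies in $U(p,\tilde q)$. By (3) and Lemma 1,

$$
\frac{E(p,q)}\lambda\le\sum_ip_i\sum_j(Q_{ij}+d_j)\log\frac{Q_{ij}+d_j}{Q_{ij}} .
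$$

For a lower bound, put $b_j=\tilde q_j/\tilde p_j$ and $z_i=\sum_jQ_{ij}b_j$, and use the channel $R_{ij}=Q_{ij}b_j/z_i$ in (1). Since $\sum_ip_i\log z_i\le\sum_ip_i(z_i-1)=0$, every $P\in U(p,\tilde q)$ satisfies

$$
\frac{F(P)}\lambda\ge\sum_j\tilde q_j\log b_j-\sum_ip_i\log z_i\ge\sum_j(\tilde p_j+d_j)\log\frac{\tilde p_j+d_j}{\tilde p_j}.
$$

Both bounds on $E(p,q)/\lambda$ have the expansion (6). Multiplying by $\lambda(1+\lambda)$ and letting $\lambda\to\infty$ proves Theorem 3. ∎
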